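\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Lip}[1]{\norm{#1}_{\mathrm{Lip}}}
\newcommand{\e}{\epsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\P}{\mathcal{P}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Optimal time dilation in weak convergence bounds\\ for Markov transition kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose Markov transition kernels converge at rate $R(t)$ in the bounded Lipschitz norm. Brown deduced $L_q$ bounds of order $R(t)^\gamma$ for unbounded Lipschitz functions, with $R(2t)$ in place of $R(t)$ under reversibility. For reversible kernels we prove bounds of order $R(Dt)^\gamma$, where the factor $D$ is explicit and can be arbitrarily large. The resulting variance bound is optimal for every log-convex rate, and it contains the spectral gap theorem for geometric rates as a limit. In discrete time, $D$ is the best possible factor for all $2 \le q \le 3$, and for $q>3$ outside a bounded interval of moment exponents. The extremal chains also show that the factor $2$ can fail when $q>2$. Without reversibility, we remove the integrability condition on the initialization cost.
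\end{abstract}

\section{Introduction}

Coupling arguments often give the rate at which a Markov process converges weakly in situations where total variation estimates are out of reach \cite{butkovsky, dfm, hsv}. Such a rate speaks only about bounded Lipschitz functions, whereas the functions and initial densities met in simulation are often unbounded. Brown \cite[Theorem 2]{brown} bridged this gap. Under a moment condition on the initialization cost, a weak rate $R$ gives
\[
\int |\P_t f - \Pi f|^q \, d\Pi = O\big(R(t)^{\gamma}\big),
\qquad \gamma = (q-1)(1-1/p),
\]
for Lipschitz $f \in L_{qp}(\Pi)$, where $\Pi$ is the invariant measure, $q \ge 2$ and $p>1$. For reversible kernels the theorem is stated with $R(2t)$. These bounds lose all their decay as $p \downarrow 1$. On the other hand, a reversible process with a geometric weak rate has a spectral gap \cite{hsv}, and then the variance loses nothing.

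This article asks how much reversibility really gains. The exponent $\gamma$ cannot be increased, but the rate can be evaluated at a later time $Dt$. Under the hypotheses of \cite{brown}, and up to rounding in discrete time, Theorem~\ref{thm:main} gives a factor $D$ for every $(q,p)$. Some of its values are as follows.
\[
\begin{array}{ll|l}
 & & D \\ \hline
q = 2, & p>1 & 2p/(p-1) \\
q > 2, & p \le (q-1)/(q-2) & 2p/[(q-1)(p-1)] \\
2 < q \le 3, & p = [(q-1)/(q-2)]^k,\ k = 1,2,\dots & 2^k/(2^k-1) \\
q = 3, & p>1 & p/(p-1) \\
q > 3, & p \ge (q-1)/(q-3) & 1
\end{array}
\]
In the third row, $1/D$ is affine in $1/p$ between the listed points. All of these values are optimal in discrete time. The first row improves the variance and chi-squared bounds of \cite{brown} for every $p$ and every rate, and it is attained up to a constant for every log-convex rate. For $q>2$ and $p>(q-1)/(q-2)$ the optimal factor is smaller than $2$, so the reversible clause of \cite[Theorem 2]{brown} does not hold as stated in that range.

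Several earlier ideas enter the proofs. Passing from bounded to unbounded functions at a fixed time, by truncation or interpolation, is classical; see \cite{bb, dd}, \cite[Lemma 5.1]{ccg} and \cite[Proposition 23]{alpw}. Those results leave the argument of the rate unchanged. The log-convexity of $t \mapsto \norm{\P_t f}_{L_2(\Pi)}$ underlies the spectral gap arguments of \cite{rw, hsv}. Its extension by Stein's theorem \cite{stein} to complex times is a known tool for hypercontractivity \cite{dsc}. We combine these with a discretization of the range of $f$, which makes the Lipschitz hypothesis accessible to interpolation, and with a recursion on midpoints in time. We then build chains showing where this recursion is exact.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} proves the convergence bounds and their optimality. Section~\ref{sec:app} applies them to the chi-squared divergence and to functions that are barely square integrable. Section~\ref{sec:final} lists the cases left open.

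\section{Preliminary background on Markov processes and interpolation}
\label{sec:prelim}

We work in the setting of \cite{brown}. The state space $(\X,d)$ is a metric space with its Borel sets, time runs over $T = \Z_+$ or $T=[0,\infty)$, and $(\P_t)_{t \in T}$ is a semigroup of Markov kernels with invariant probability measure $\Pi$. Reversibility means that each $\P_t$ is self-adjoint on $L_2(\Pi)$. We write $\norm{\cdot}_r$ for the norm of $L_r(\Pi)$, $r'$ for the exponent conjugate to $r$, $\Pi f = \int f d\Pi$ and $\bar f = f - \Pi f$. The Lipschitz constant of $f$ is $\Lip{f}$, and the spread to fluctuation ratio of \cite{brown} is
\[
SFR_r(f) = \norm{\bar f}_r / \Lip{f}.
\]
The functions $f$ in our statements are real valued and, to avoid trivial cases, not almost surely constant.

Lebesgue spaces are complex in the proofs. We use Stein's interpolation theorem \cite{stein} in the following form. Let $U_z$, $0 \le \Re z \le 1$, be linear operators such that for simple functions $c, \varphi$ the map $z \mapsto \int (U_z c) \varphi$ is bounded, continuous, and holomorphic in the open strip. Suppose $U_z : L_{s_j} \to L_{r_j}$ has norm at most $N_j$ when $\Re z = j \in \{0,1\}$. Then for $0<\theta<1$ the operator $U_\theta : L_s \to L_r$ has norm at most $N_0^{1-\theta} N_1^\theta$, where
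\[
(1/s,1/r) = (1-\theta)(1/s_0,1/r_0) + \theta (1/s_1,1/r_1).
\]
A constant family gives the Riesz--Thorin theorem, which applies to bilinear forms by duality.

\section{Optimal weak convergence implications for Markov processes}
\label{sec:main}

The convergence hypothesis is \cite[Assumption 1]{brown}.

\begin{assumption}
\label{ass}
There are $M : \X \to [1,\infty)$ and $R : T \to (0,1]$, strictly decreasing to $0$, such that for all $x \in \X$, $t \in T$ and bounded Lipschitz real functions $\varphi$,
\[
|\P_t \varphi(x) - \Pi \varphi| \le M(x) R(t) \big( \sup|\varphi| + \Lip{\varphi} \big).
\]
\end{assumption}

We allow $M$ to have a moment of any order $a \in [1,q]$; the choice in \cite{brown} is $a=q-1$. The gain from reversibility is described by a function $\Psi_a$ on $[0,1]$. Let $m = a \vee a' \in [2,\infty]$ and define
\[
g_0 = 0, \qquad g_{k+1} = 1 + g_k/m, \qquad \Psi_a(1-2^{-k}) = g_k \quad (k \ge 0).
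\]
Extend $\Psi_a$ affinely between these points and set $\Psi_a(1) = a$. The successive slopes are $2(2/m)^k$, so on $[0,1)$ the function is concave and nondecreasing, with limit $a \wedge a'$ at $1$. It satisfies
\begin{equation}
\label{eq:psi}
\Psi_a(\tau) = 2\tau \quad (\tau \le 1/2),
\qquad
\Psi_a\Big(\frac{1+\tau}{2}\Big) = 1 + \frac{\Psi_a(\tau)}{m} \quad (\tau<1).
\end{equation}
For example, $\Psi_1(\tau) = 2\tau \wedge 1$ and $\Psi_2(\tau) = 2\tau$.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass} hold. Let $q \ge 2$, $p>1$ and $1 \le a \le q$ with $\norm{M}_a<\infty$, and put $\gamma = a(1-1/p)$. Choose $\tau \in (0,1]$ with $\Psi_a(\tau) \ge \gamma$, and let $t,u \in T$ satisfy one of two conditions:
\begin{itemize}
\item[(a)] $\tau = 1$ and $t \ge u$.
\item[(b)] The kernels are reversible, $u>0$ and $t \ge \tau u + \delta$. Here $\delta = 0$ if time is continuous, or if $u$ is even and $\tau \le 1/2$. Otherwise $\delta=1$.
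\end{itemize}
Then every Lipschitz $f \in L_{qp}(\Pi)$ satisfies
\begin{align}
\norm{\P_t \bar f}_q^q
&\le 4^q \Big( \frac12 + \frac{1}{SFR_{qp}(f)} \Big)^{\gamma} \big[ \norm{M}_a R(u) \big]^{\gamma} \norm{\bar f}_{qp}^q,
\label{eq:first}
\\
\norm{\P_t \bar f}_q^q
&\le 2^q \big( 2 + \norm{d}_{L_{qp}(\Pi \otimes \Pi)} \big)^q \big[ \norm{M}_a R(u) \big]^{\gamma} \Lip{f}^q.
\label{eq:second}
\end{align}
If in addition $[\norm{M}_a R(u)]^{\Psi_a(\tau) - \gamma} \le SFR_{qp}(f)^q$, then
\begin{equation}
\label{eq:third}
\norm{\P_t \bar f}_q^q \le 6^q \big[ \norm{M}_a R(u) \big]^{\gamma} \norm{\bar f}_{qp}^q.
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\Pi f = 0$. For $h>0$ put $E = (1/2 + \Lip{f}/h) \norm{M}_a R(u)$. We will show that
\begin{equation}
\label{eq:master}
\norm{\P_t \bar f}_q \le 2 E^{\gamma/q} \norm{\bar f}_{qp} + 2 E^{g/q} h
\qquad \text{for } 0 \le g \le \Psi_a(\tau).
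\end{equation}
Taking $g=\gamma$ and $h = \norm{\bar f}_{qp}$ gives \eqref{eq:first}. Taking $g = \gamma$ and $h = 2\Lip{f}$ gives \eqref{eq:second}, because $\norm{\bar f}_{qp} \le \Lip{f}\norm{d}_{L_{qp}(\Pi\otimes\Pi)}$. Taking $g = \Psi_a(\tau)$ and $h = 2\Lip{f}$ gives \eqref{eq:third}.

\medskip\noindent\emph{Step 1: discretizing the range of $f$.}
The functions $\phi_j = (1 - |f/h - j|)_+$, $j \in \Z$, satisfy $\sum_j \phi_j = 1$ and $\sum_j hj\phi_j = f$. Let $\ell_s$ be the $L_s$ space of the probability weights $w_j = \Pi \phi_j$. Sequences are set to zero wherever $w_j = 0$. Define
\[
Jc = \sum_j c_j \phi_j, \qquad S_v = \tfrac12 (\P_v - \Pi) J \quad (v \in T).
\]
By Jensen's inequality, $J$ and $S_v$ are contractions from $\ell_r$ to $L_r(\Pi)$ for $1 \le r \le \infty$.

For real bounded $c$, the function $Jc$ is the composition of $f$ with a piecewise affine map that is bounded by $\norm{c}_{\ell_\infty}$ and has Lipschitz constant at most $2\norm{c}_{\ell_\infty}/h$. Assumption~\ref{ass} gives
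\begin{equation}
\label{eq:pointwise}
|S_v c(x)| \le \big( 1/2 + \Lip{f}/h \big) M(x) R(v) \norm{c}_{\ell_\infty}.
\end{equation}
This extends to complex $c$: for fixed $x$, multiply $c$ by a scalar of modulus one that makes $S_vc(x)$ real, and take real parts.

Finally, let $b_j = h \sgn j$ and $b^*_j = hj - b_j$. Since $|b^*_j| \le |f|$ on $\{\phi_j>0\}$,
\begin{equation}
\label{eq:split}
\P_t f = 2 S_t b^* + 2 S_t b \quad \Pi\text{-a.e.},
\qquad \norm{b^*}_{\ell_{qp}} \le \norm{f}_{qp},
\qquad \norm{b}_{\ell_\infty} \le h.
\end{equation}

\medskip\noindent\emph{Step 2: types, and case (a).}
For $1 \le r \le \infty$ and $0 \le \eta \le a/r$, say that an operator $S$ has \emph{type} $(1/r,\eta)$ if
\[
\norm{Sc}_r \le E^{\eta} \norm{c}_{\ell_s}, \qquad \frac1s = \frac1r - \frac{\eta}{a}.
\]
For our operators it is enough to test finitely supported $c$, by truncation and Fatou's lemma. By the Riesz--Thorin theorem, the types of an operator form a convex set. By Step 1, $S_v$ has type $(y,0)$ for all $y \in [0,1]$, and it has type $(1/a,1)$ when $v \ge u$.

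It suffices to prove that $S_t$ has type $(1/q, \Psi_a(\tau)/q)$. Indeed, it then has type $(1/q,g/q)$ for all $0 \le g \le \Psi_a(\tau)$. The value $g = \gamma$ corresponds to $s = qp$, so \eqref{eq:split} yields \eqref{eq:master}.

If $\tau = 1$, the required type $(1/q,a/q)$ lies between $(0,0)$ and $(1/a,1)$, and we are done. From now on assume (b) with $\tau<1$.

\medskip\noindent\emph{Step 3: the midpoint recursion.}
Let $n_0 = 0$ and $n_{k+1} = (u+n_k)/2$, rounded up in discrete time. Thus $n_k = (1-2^{-k})u$ in continuous time and $n_k = u - \lfloor 2^{-k}u \rfloor$ in discrete time. We claim that
\begin{equation}
\label{eq:claim}
S_{n_k} \text{ has type } (1/2, g_k/2) \text{ for every } k \ge 0.
\end{equation}
This holds for $k=0$. Suppose it holds for $k$. Put $y=0$ if $a \le 2$ and $y = 1$ if $a>2$. Then
\[
\Big(\frac{1}{a'}, \frac{g_k}{m}\Big) = \frac2m \Big(\frac12, \frac{g_k}{2}\Big) + \Big(1-\frac2m\Big)(y,0)
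\]
is a type of $S_{n_k}$. Its input exponent $s$ is given by $1/s = 1 - g_{k+1}/a$.

The operators $\P_v - \Pi$ form a self-adjoint semigroup. Hence the symmetric bilinear form $B(c,\tilde c) = \int (S_{n_{k+1}} c)(S_{n_{k+1}} \tilde c) \, d\Pi$ can be rewritten as
\[
B(c,\tilde c) = \int (S_{n_k} c)(S_{2n_{k+1}-n_k} \tilde c) \, d\Pi.
\]
Since $2n_{k+1} - n_k \ge u$, H\"older's inequality with exponents $a'$ and $a$ gives
\[
|B(c,\tilde c)| \le E^{g_k/m} \norm{c}_{\ell_s} \cdot E \norm{\tilde c}_{\ell_\infty}
= E^{g_{k+1}} \norm{c}_{\ell_s} \norm{\tilde c}_{\ell_\infty}.
\]
By symmetry, the same bound holds on $\ell_\infty \times \ell_s$. By the Riesz--Thorin theorem, it holds on $\ell_{2s} \times \ell_{2s}$. Taking $\tilde c$ to be the complex conjugate of $c$ gives $\norm{S_{n_{k+1}}c}_2 \le E^{g_{k+1}/2} \norm{c}_{\ell_{2s}}$, which is \eqref{eq:claim} for $k+1$.

\medskip\noindent\emph{Step 4: intermediate times.}
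Let $A = |\P_1 - \Pi|$ on $L_2(\Pi)$. Define $A^z$ for $\Re z \ge 0$ by the spectral theorem, with $0^z = 0$. Then
\[
\norm{(\P_v - \Pi)\varphi}_2 = \norm{A^v \varphi}_2 \qquad (0<v \in T).
\]
This is clear in discrete time. In continuous time, the operators $\P_v - \Pi = (\P_{v/2}-\Pi)^2$ are nonnegative and decrease with $v$. They equal $A^v$ for rational $v>0$ by uniqueness of nonnegative roots, and then for all $v>0$ by monotonicity.

Let $\mathcal C$ be the set of $(x,g) \in [0,\infty) \times [0,a]$ for which $\frac12 A^x J$ has type $(1/2,g/2)$. It is preserved by increasing $x$. It is also convex, by Stein's theorem applied to $z \mapsto \frac12 A^{(1-z)x_0 + z x_1} J$, since imaginary powers of $A$ are contractions.

The set $\mathcal C$ contains $(0,0)$, and by \eqref{eq:claim} it contains every $(n_k,g_k)$. Moreover $n_k \le (1-2^{-k})u + \delta$. (In the discrete case with $\delta = 0$, this is true for $k = 0,1$, and only these indices are needed.) Convexity gives $(\tau u + \delta, \Psi_a(\tau)) \in \mathcal C$, so $S_t$ has type $(1/2, \Psi_a(\tau)/2)$. As $q \ge 2$, the type required in Step 2 lies between this point and $(0,0)$.
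\end{proof}

The factor announced in the introduction is
\[
D_a(\gamma) = 1/\min\{ \tau \in (0,1] : \Psi_a(\tau) \ge \gamma \}.
\]
It equals $2/\gamma$ when $\gamma \le 1$. For $1<a \le 2$ we have $g_k = a(1-(a')^{-k})$, which gives the third and fourth rows of the table.

With $a = q-1$, Theorem~\ref{thm:main} recovers the general bounds of \cite[Theorem 2]{brown} through $(\tau,u) = (1,t)$, and the reversible bounds for $q=2$ through $(\tau,u) = (1/2,2t)$, up to a constant depending on $q$. The bound there for all times follows from \eqref{eq:second}. The other bound assumes $R(u)^a \le SFR_{qp}(f)^{qp}$. To obtain it, take $g=a$ and $h = \norm{\bar f}_{qp} [\norm{M}_a R(u)]^{-a/(qp)}$ in \eqref{eq:master}. Then $\Lip{f}/h \le \norm{M}_a^{a/(qp)}$, and so
\[
\norm{\P_t \bar f}_q^q \le 4^q (3/2)^{q-1} \big[\Pi (M^{q-1})\big]^{1-\frac{1}{qp}} R(u)^{\gamma} \norm{\bar f}_{qp}^q.
\]

Step 1 of the proof also gives a bound that needs neither reversibility nor a moment of $M$.

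\begin{proposition}
\label{prop:general}
Let Assumption~\ref{ass} hold, let $q \ge 1$ and $p>1$, and put $B_t = \norm{1 \wedge M R(t)}_q$. Then $B_t \to 0$, and every Lipschitz $f \in L_{qp}(\Pi)$ satisfies
\[
\norm{\P_t \bar f}_q \le 2 B_t^{1-1/p} \norm{\bar f}_{qp} + 4 B_t \Lip{f}.
\]
If $\Pi(M>y) \le K y^{-a}$ for some $0<a<q$ and all $y>0$, then $B_t^q \le \frac{q}{q-a} K R(t)^a$.
\end{proposition}

\begin{proof}
Take $h = 2\Lip{f}$. By \eqref{eq:pointwise} and contractivity, $S_t$ has norm at most $B_t$ from $\ell_\infty$ to $L_q(\Pi)$, and norm at most $1$ from $\ell_q$ to $L_q(\Pi)$. Interpolate and use \eqref{eq:split}. The assertions about $B_t$ follow from $B_t^q = \int_0^1 q y^{q-1} \Pi(MR(t)>y) \, dy$.
\end{proof}

In continuous time with $q>2$, analyticity increases the factor beyond $2/\gamma$. We use a theorem of Liskevich and Perelmuter \cite{lp}; see also \cite[Theorem 1]{hkv}. It states that for $1<r<\infty$, the analytic extension $\P_z$ of a strongly continuous reversible Markov semigroup is a contraction on $L_r(\Pi)$ when $|\arg z| < \arccos|1-2/r|$. This extends to the boundary rays by continuity in $L_2(\Pi)$ and Fatou's lemma.

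\begin{proposition}
\label{prop:continuous}
Let $T = [0,\infty)$, and let the kernels be reversible, strongly continuous on $L_2(\Pi)$, and satisfy Assumption~\ref{ass}. Let $q,p,a,\gamma$ be as in Theorem~\ref{thm:main}, with $q>2$ and $\gamma<1$. Then \eqref{eq:first} and \eqref{eq:second} hold for $t>0$ with
\[
u = 2t \Big[ 1 + \frac{2(q-1)}{q} \Big( \frac1\gamma - 1 \Big) \Big] > \frac{2t}{\gamma}.
\]
\end{proposition}

\begin{proof}
It suffices to show that $S_t$ has type $(1/q,\gamma/q)$. Put $\sigma = 1-2/q$ and $S_z = \frac12(\P_z - \Pi)J$, and define
\[
\Omega = \{ z : 0<\Re z<u/2,\ |z|>\sigma t \}, \qquad
y(z) = \frac12\Big(1 - \frac{\sigma t}{z}\Big), \qquad
\eta(z) = \frac{z - \sigma^2t^2/z}{u+2\sigma t}.
\]
Then $t \in \Omega$. Since $u + 2\sigma t = 2t(1+\sigma)/\gamma$, we have $(y(t),\eta(t)) = (1/q,\gamma/q)$.

We check that $S_z$ has type $(\Re y(z), \Re \eta(z))$ for $z \in \partial\Omega$. Write $\rho = \sigma t/|z|$ and $y_0 = (1-\cos\arg z)/2$, so that
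\[
\Re y(z) = \rho y_0 + \frac{1-\rho}{2}, \qquad
\Re \eta(z) = \frac{(1-\rho^2)\Re z}{u+2\sigma t}.
\]
The operator $S_z$ has type $(y_0,0)$, by the Liskevich--Perelmuter theorem, or by Step 1 if $z$ is real. This settles the boundary points with $\rho = 1$ or $\Re z = 0$.

On $\Re z = u/2$ we have $\norm{S_zc}_2 = \norm{S_{u/2}c}_2$, so by \eqref{eq:claim} $S_z$ also has types $(1/2,1/2)$ and $(1/2,0)$. There $\rho \le 2\sigma t/u$, whence $0 \le \Re\eta(z) \le (1-\rho)/2$. The required type is thus a convex combination of these three.

Now take $c$ finitely supported and $\varphi$ simple, with $\norm{c}_{\ell_{qp}} = \norm{\varphi}_{q'} = 1$. Let
\[
F(z) = E^{-\eta(z)} \int S_z\Big( \sgn(c)\, |c|^{qp[y(z) - \eta(z)/a]} \Big) \, \sgn(\varphi)\, |\varphi|^{q'[1-y(z)]} \, d\Pi,
\]
where $\sgn \xi = \xi/|\xi|$ and zero values stay zero. As $\Re y$ and $\Re \eta$ are bounded, $F$ is bounded and continuous on $\overline\Omega$ and holomorphic in $\Omega$. The boundary types give $|F| \le 1$ on $\partial \Omega$. By the Phragm\'en--Lindel\"of principle $|F(t)| \le 1$, that is, $|\int (S_tc)\varphi \, d\Pi| \le E^{\gamma/q}$.
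\end{proof}

\subsection{Optimality of the convergence bounds}

The first lower bound holds for a prescribed rate. Matching two-state chains to supporting lines of a log-convex rate is a device also used by Bradley \cite{bradley}.

\begin{proposition}
\label{prop:twostate}
Let $R : [0,\infty) \to (0,1]$ be log-convex and strictly decreasing to $0$. Let $q,p,a,\gamma$ be as in Theorem~\ref{thm:main}, and let $0<t \in T$. There are reversible kernels satisfying Assumption~\ref{ass} with this $R$ and $\norm{M}_a \le 2$, and a function $f$ with $SFR_{qp}(f) = 1$, such that
\[
\norm{\P_t \bar f}_q^q \ge 2^{-q-1} R(qt/\gamma)^{\gamma} \norm{\bar f}_{qp}^q.
\]
\end{proposition}

\begin{proof}
A supporting line of $\log R$ gives $\e \in (0,1]$ and $\lambda>0$ with $R(v) \ge \e e^{-\lambda v}$ for all $v$, and equality at $v = qt/\gamma$. On $\X = \{0,1\}$ let $\Pi(\{1\}) = \pi = \e^a/2$ and $\P_v = e^{-\lambda v} I + (1-e^{-\lambda v})\Pi$.

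If $|\varphi| \le 1$, then $|\P_v\varphi - \Pi\varphi|$ is at most $2\pi e^{-\lambda v}$ at $0$ and at most $2e^{-\lambda v}$ at $1$. We may therefore take $M(0) = 1$ and $M(1) = 2/\e$, so that $\Pi(M^a) \le 1+2^{a-1} \le 2^a$.

Let $f$ be the indicator of $\{1\}$, and choose $d(0,1)$ to make $SFR_{qp}(f) = 1$. Then $\norm{\P_t \bar f}_q^q \ge 2^{-q}\pi e^{-q\lambda t}$ and $\norm{\bar f}_{qp}^q \le \pi^{1/p}$. Their ratio is at least $2^{-q-1}\e^\gamma e^{-q\lambda t} = 2^{-q-1}R(qt/\gamma)^\gamma$.
\end{proof}

Polynomial rates show that the exponent $\gamma$ is optimal for every $q$. For $q=2$ and $a=1$, the lower bound matches \eqref{eq:first} for every $p$ and every log-convex rate, up to an absolute constant and the rounding of $u$. For $q>2$, two states are not enough to identify the factor, and we need chains with many scales.

\begin{theorem}
\label{thm:lower}
Let $T = \Z_+$, let $q \ge 2$ and $a \ge 1$, and fix integers $1 \le t<u$. There is $c_0>0$ with the following property. For every $\e \in (0,1)$ there are a reversible chain on a finite metric space of diameter at most $3$, satisfying Assumption~\ref{ass} with $\norm{M}_a \le 3(u+1)$ and $R(u) \le \e$, and a function $f$ with $|f| \equiv 1$, $\Pi f = 0$ and $\Lip{f} = 1$, such that
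\[
\norm{\P_t f}_q^q \ge c_0 \, \e^{\Psi_{a \wedge 2}(t/u)}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to a signed matrix.}
Suppose we have a positive probability vector $\pi$ on a finite set $I \ni 0$, a function $W \ge 1$ on $I$ with $\sum_i \pi_i W_i^a \le u+1$, and a real matrix $K$ satisfying
\begin{gather}
\pi_i K_{ij} = \pi_j K_{ji}, \qquad r_i := 1 - \sum_j |K_{ij}| > 0,
\label{eq:K1}
\\
|(K^n)_{i0}| \le \e W_i \quad (n \ge u), \qquad
\sum_i \pi_i |(K^t)_{i0}|^q \ge 2^q c_0 \, \e^{\Psi_{a\wedge2}(t/u)}.
\label{eq:K2}
\end{gather}
We first use the standard double cover of a signed matrix. On $I \times \{\pm1\}$ set
\[
Q\big((i,\sigma),(j,\sigma')\big) = \frac{|K_{ij}| + \sigma\sigma' K_{ij}}{2} + \frac{r_i r_j \pi_j}{2\sum_k \pi_k r_k}.
\]
This is a positive stochastic matrix, reversible for the weights $\pi_i/2$. It maps each function $\sigma \psi_i$ to $\sigma (K\psi)_i$.

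Add a third coordinate $\omega \in \{\pm1\}$, drawn afresh at each step with conditional mean $\frac12\sigma \mathbf 1\{i=0\}$ given the new state $(i,\sigma)$. The resulting chain on $\X = I \times \{\pm1\}^2$ has positive transition probabilities. It is reversible for
\[
\Pi(i,\sigma,\omega) = \pi_i \big(2 + \omega\sigma\mathbf 1\{i=0\}\big)/8.
\]
Use the metric $|\omega - \omega'| + \e\mathbf 1\{(i,\sigma) \ne (i',\sigma')\}$ and the function $f = \omega$. Then $f$ has the stated properties, and $\P_n f = \frac12 \sigma (K^n)_{i0}$ for $n \ge 1$. The lower bound follows from \eqref{eq:K2}.

It remains to verify Assumption~\ref{ass}. Let $\beta_n(x)$ be the supremum of $|\P_n\varphi(x) - \Pi\varphi|$ over $\sup|\varphi| + \Lip{\varphi} \le 1$. Such a $\varphi$ oscillates by at most $\e$ on each level set of $f$. It is therefore within $\e/2$ of a function $\alpha_0 + \alpha_1 f$ with $|\alpha_1| \le 1$. Consequently
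\[
\beta_n \le |\P_n f| + \e \le \tfrac32 \e W \qquad (n \ge u).
\]
Also $\beta_n \le 2$, and $\beta_n \to 0$ because the transition matrix is finite and positive. So we may take
\[
M = 3W, \qquad R(n) = \frac13 \Big( \sup_{k \ge n} \max_{\X} \frac{\beta_k}{W} + \e 2^{-n} \Big).
\]

\medskip\noindent\emph{Step 2: the matrix for $a \le 2$.}
Here $\Psi_a$ is concave on all of $[0,1]$, the recursion \eqref{eq:psi} also holds at $\tau=1$, and $1/m = 1-1/a$. Let $I = \{0,\dots,u\}$ and $V_j = \Psi_a(j/u)$. Set
\[
\pi_j \propto \e^{V_j}, \qquad W_j = \e^{-V_j/a}, \qquad
K_{j+1,j} = \tfrac13, \qquad K_{j,j+1} = \tfrac13 \e^{V_{j+1}-V_j},
\]
with all other entries zero. The normalizing constant of $\pi$ lies in $[1,u+1]$, so the condition on $W$ holds. Condition \eqref{eq:K1} is immediate. Since $(K^t)_{t0} = 3^{-t}$ and $\pi_t \ge \e^{V_t}/(u+1)$, the second part of \eqref{eq:K2} holds.

A path from $j$ to $0$ of length $n \ge u$ makes $(n-j)/2$ upward steps, hence at least $k = \lceil (u-j)/2 \rceil$. Its $l$th upward step starts at or below $j+l-1$. The increments of $V$ are nonnegative and nonincreasing, so the weight of the path is at most $3^{-n}\e^{V_{j+k}-V_j}$. By \eqref{eq:psi},
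\[
V_{j+k} - V_j \ge \Psi_a\Big(\frac{1+j/u}{2}\Big) - V_j = 1 - \frac{V_j}{a}.
\]
There are at most $2^n$ paths, which proves the first part of \eqref{eq:K2}.

\medskip\noindent\emph{Step 3: the matrix for $a>2$.}
Let $H$ be the real $L_2$ space of the uniform distribution on $2u$ distinct points of $[-1,1]$. The monomials of degree less than $2u$ are a basis of $H$. Orthonormalize them in the order
\[
1,\ x^u,\ x,\ x^{u+1},\ \dots,\ x^{u-1},\ x^{2u-1}
\]
to obtain $\xi_0 = 1, \xi_1, \dots, \xi_{2u-1}$. Give the index $i$ the level $l_i = \lfloor i/2 \rfloor$, and let $H_l$ be the span of the $\xi_i$ with $l_i \le l$. Three facts follow from the ordering:
\[
xH_l \subset H_{l+1}, \qquad x^n \in H_{n-u} \quad (n \ge u), \qquad x^t \in H_t \setminus H_{t-1}.
\]
With $\zeta = \e^{1/u}$ and $I = \{0,\dots,2u-1\}$, set
\[
\pi_i \propto \zeta^{2l_i}, \qquad W \equiv 1, \qquad
K_{ij} = \tfrac17 \zeta^{1+l_j-l_i} \langle x\xi_i, \xi_j \rangle.
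\]
By the first fact and symmetry, $\langle x\xi_i,\xi_j\rangle = 0$ if $|l_i - l_j|>1$. Each row of $K$ thus has at most six nonzero entries, each of modulus at most $1/7$, and \eqref{eq:K1} follows.

The matrix $K$ is diagonally similar to the matrix of multiplication by $\zeta x/7$. Hence
\[
(K^n)_{i0} = 7^{-n} \zeta^{n - l_i} \langle x^n, \xi_i \rangle.
\]
For $n \ge u$, the second fact shows that this vanishes unless $n - l_i \ge u$. So $|(K^n)_{i0}| \le \zeta^u = \e$.

By the third fact, some $i$ with $l_i = t$ has $\langle x^t,\xi_i\rangle \ne 0$. For this index, $(K^t)_{i0}$ is nonzero and independent of $\e$, while $\pi_i \ge \e^{2t/u}/(2u)$. Since $\Psi_2(t/u) = 2t/u$, this proves \eqref{eq:K2}.
\end{proof}

Let $D^*$ be the supremum of those $D \ge 1$ for which \eqref{eq:first} holds in discrete time with $u = \lfloor Dt \rfloor$, for all reversible chains and all $t \ge t_0$. Here $4^q$ may be replaced by any constant, but neither that constant nor $t_0$ may depend on the chain or on $f$.

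\begin{corollary}
\label{cor:optimal}
If $a \le 2$, or $\gamma \le 1$, or $\gamma \ge 2$, then $D^* = D_a(\gamma)$. In the remaining case, $D_a(\gamma) \le D^* \le 2/\gamma$. The same holds with \eqref{eq:second} in place of \eqref{eq:first}.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} admits $D=1$ and every $D \in [1,D_a(\gamma))$. Conversely, let $D>1$ be admissible. Letting $\e \to 0$ in Theorem~\ref{thm:lower} gives $\gamma \le \Psi_{a\wedge2}(t/\lfloor Dt \rfloor)$ for all large $t$, hence $\gamma \le \Psi_{a\wedge2}(1/D)$. For $a \le 2$ this says $D \le D_a(\gamma)$. For $a>2$ it gives $D^* \le 1 \vee (2/\gamma)$, which equals $D_a(\gamma)$ if $\gamma \le 1$ or $\gamma \ge 2$.
\end{proof}

The case $u = 2t$ of Theorem~\ref{thm:lower} shows that both bounds of \cite[Theorem 2]{brown} fail with $R(2t)$ when $(q-1)(1-1/p)>1$. The waiting time required for the first of those bounds is no restriction here, since $SFR_{qp}(f) = 1$. The case $q=2$, which is the one used in the applications of \cite{brown}, is unaffected.

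\section{Applications}
\label{sec:app}

In this section the kernels are reversible and satisfy Assumption~\ref{ass} with $\Pi M<\infty$. We use \eqref{eq:master} with $q=2$, $a=1$, $g = \gamma = 1-1/p$ and $\tau = \gamma/2$.

\subsection{Applications to chi-squared convergence and the spectral gap}

\begin{corollary}
\label{cor:chi}
Let $\nu$ be a probability measure with a Lipschitz density $f = d\nu/d\Pi \in L_{2p}(\Pi)$, where $p>1$. For $t>0$ let $u = 2t/\gamma$ in continuous time and $u = 2\lfloor t/\gamma \rfloor$ in discrete time. Then
\[
\chi^2(\nu\P_t \mid \Pi) \le 4 \big[ \Pi M \cdot R(u) \big]^{\gamma} \big( \norm{f-1}_{2p} + 2\Lip{f} \big)^2.
\]
\end{corollary}

\begin{proof}
By reversibility the left side equals $\norm{\P_t \bar f}_2^2$. Take $h = 2\Lip{f}$ in \eqref{eq:master}.
\end{proof}

Compared with the same bound at $R(2t)$, the time needed for a given accuracy is multiplied by $\gamma$, up to rounding and whatever the rate. For $R(t) = \exp(-\kappa t^\alpha)$ with $0<\alpha \le 1$, the decay improves from $\exp(-\gamma\kappa(2t)^\alpha)$ to $\exp(-\gamma^{1-\alpha}\kappa(2t)^\alpha)$.

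At $\alpha = 1$ the decay no longer depends on $p$. Let $f$ be bounded and Lipschitz, and take $u = 2k$ and $\gamma = t/k$ in \eqref{eq:master}. Letting $k \to \infty$ and then $h \to 0$ gives $\norm{\P_t \bar f}_2 \le 2e^{-\kappa t}\norm{\bar f}_2$. Bounded Lipschitz functions are dense in $L_2(\Pi)$, and self-adjointness gives $\norm{\P_{nt} - \Pi} = \norm{\P_t - \Pi}^n$ for the operator norms. Hence $\norm{\P_t - \Pi} \le e^{-\kappa t}$. The known passage from geometric weak convergence to a spectral gap \cite{hsv} is thus a limiting case of \eqref{eq:master}.

\subsection{Applications to barely square integrable functions}

The time dilation can change the order of decay. Suppose $R(t) = \exp(-\kappa t^\alpha)$ and $f^2\log^\beta(e+|f|)$ is integrable. Truncating $f$ at the height $\exp(ct^\alpha)$, for small $c>0$, and using the rate $R(2t)$ bounds the variance of $\P_tf$ by $O(t^{-\alpha\beta})$. The next result gives a higher power.

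\begin{proposition}
Let $R(t) = \exp(-\kappa t^\alpha)$ with $\kappa>0$ and $0<\alpha<1$. If $f$ is Lipschitz and $\int f^2 \log^\beta(e+|f|) \, d\Pi<\infty$ for some $\beta>0$, then
\[
\norm{\P_t \bar f}_2^2 = O\big( t^{-\alpha\beta/(1-\alpha)} \big).
\]
\end{proposition}

\begin{proof}
Let $t \ge 1$. Constants below do not depend on $t$, $k$ or $u$. For $k \ge 0$ let $F_k$ be the truncation of $f$ to $[-\exp(2^k),\exp(2^k)]$. Put $F_{-1} = 0$ and $f_k = F_k - F_{k-1}$, so that $f = \sum_k f_k$ in $L_2(\Pi)$. With $l = 2^k$,
\[
\Lip{f_k} \le \Lip{f}, \qquad \norm{\bar f_k}_\infty \le 2e^{l}, \qquad \norm{\bar f_k}_2 \le h := C l^{-\beta/2}.
\]
For an even integer $u \ge 4t$, choose $p$ so that $\gamma = 2t/u$. H\"older's inequality gives $\norm{\bar f_k}_{2p} \le h (2e^l/h)^\gamma$. Then \eqref{eq:master} yields, for some $C_0>0$,
\[
\norm{\P_t \bar f_k}_2 \le 4h \big[ e^{C_0 l} R(u) \big]^{t/u}.
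\]
Let $u$ be the least even integer that is at least $4t \vee (2C_0l/\kappa)^{1/\alpha}$. The last factor is then at most
\[
\exp(-\kappa t u^{\alpha-1}/2) \le \exp(-ct^\alpha) + \exp\big(-ct \, l^{-(1-\alpha)/\alpha}\big).
\]
Sum over $k$, splitting the sum at $2^k = t^{\alpha/(1-\alpha)}$. This gives $\norm{\P_t\bar f}_2 = O(t^{-\alpha\beta/(2(1-\alpha))})$.
\end{proof}

\section{Final discussion}
\label{sec:final}

Reversibility improves a weak convergence bound through the time at which the rate is evaluated. For the variance, Theorem~\ref{thm:main} and Proposition~\ref{prop:twostate} determine the gain for all log-convex rates, geometric or subgeometric, in both time settings. In discrete time, Corollary~\ref{cor:optimal} determines it for all $q \ge 2$ and $p>1$ when the moment assumed of $M$ has order between $1$ and $2$. These optimality statements concern inequalities that hold uniformly over processes; a particular process may converge faster.

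Two cases are not settled here. Under the moment condition $a = q-1$ of \cite{brown}, the discrete factor is only bracketed when $q>3$ and $(q-1)/(q-2)<p<(q-1)/(q-3)$. In continuous time with $q>2$, Proposition~\ref{prop:continuous} shows that the best factor can exceed the discrete one, and Proposition~\ref{prop:twostate} shows that it is at most $q/\gamma$. We do not know its exact value.

\end{document}
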